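# THE ITERATES OF THE LONG STEP INTERIOR POINT ALGORITHM FOR LINEAR PROGRAMMING: UNIVERSALITY AND UNDECIDABILITY OF CONVERGENCE

Claude

*Autonomous unpublished manuscript*

The iterates of primal-dual interior point algorithms are known to converge when they stay close to the central path, or when little centering is used. This paper studies the remaining case, for the classical long step algorithm in exact arithmetic.

Fix a rational centering parameter $0<\gamma\le 1/5$ and a sufficiently wide neighborhood, with rational parameter. We prove that every bounded orbit of every polynomial map with rational coefficients is reproduced exactly by the iterates on some linear program, from a suitable starting point. We also construct a single linear program for which it is undecidable, given a rational starting point, whether the iterates converge.

## 1. Introduction.

Consider the linear programming problem

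$$\text{minimize } c^Tx\quad\text{subject to } Ax=b,\ x\ge0, \tag{P}$$

with dual slacks $s$. The algorithm of Kojima, Mizuno and Yoshise (1989) aims a Newton step at the central point whose duality gap is $\gamma$ times the current one. It takes as much of this step as a wide neighborhood of the central path allows. The gap decreases linearly, and the algorithm is polynomial. When (P) has many optimal solutions, this does not tell us whether the iterates $(x^k,s^k)$ converge.

We show that the question has no effective answer. For rational $\gamma\le1/5$, and neighborhoods wider than a threshold that depends only on $\gamma$, our conclusions are the following.

• *The iterates can imitate any polynomial dynamical system.* Take a polynomial map with rational coefficients and a compact invariant set. There is a linear program on which, from suitable starting points, a fixed number of iterations performs one application of the map. All steps are full, and each multiplies the gap by exactly $\gamma$.

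• *Convergence of the iterates is undecidable.* For each such neighborhood with rational parameter, this holds on one fixed linear program. The only input is the starting point.

Two ingredients of the proof may be useful elsewhere.

• We choose the trajectory of each component first, and the constraint matrix afterwards. The existence of the matrix becomes a question about a convex cone.

• We find exact polynomial solutions of the scalar Newton equation that delay, amplify and square a real number.

Güler and Ye (1993) proved that the accumulation points of such algorithms are strictly complementary. Tapia, Zhang and Ye (1995) proved convergence of the iterates under hypotheses that include a fast decrease of the centering parameters. Gonzaga and Tapia (1997) proved it for the predictor-corrector algorithm.

The work closest to ours is that of Bonnans and Gonzaga (1996), extended to infeasible methods by Bonnans and Potra (1997). They view the iteration as a perturbed descent method on the optimal face. Convergence follows if each step either starts in a small Euclidean neighborhood, or has a small product of steplength and centering parameter. They leave open the case of large neighborhoods with this product bounded away from zero. Our results show that their sufficient conditions cannot be completed to a decidable criterion covering that case.

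Irregular behavior is known for other methods. Castillo and Barnes (2000) studied chaos in the affine-scaling algorithm, and Bruin, Fokkink, Gu and Roos (2014) studied it in a simplified model of primal-dual affine scaling. Gilbert, Gonzaga and Karas (2005) and Bolte and Pauwels (2022) obtained nonconvergent central paths from specially built convex functions. Disser and Skutella (2019) showed that the path of the simplex method can encode NP-hard problems. We know of no earlier universality or undecidability theorem for the iterates of an interior point algorithm.

Some of our ideas come from other fields. Undecidability in dynamics goes back at least to Moore (1990), and Tao (2018) embeds a large class of systems in a single equation. Building a problem around prescribed iterates is the approach of Taylor, Hendrickx and Glineur (2017) to first-order methods. Simulating machines with error-contracting functions is a technique of Graça, Campagnolo and Buescu (2008).

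In §2 we describe the problems to be constructed, and §3 states the main results. Section 4 is a self-contained study of polynomial maps that simulate a machine. Section 5 treats a single component of the Newton step, and §6 assembles the components and proves the theorems.

**Conventions.** Products, quotients and inequalities of vectors are componentwise. The vector of ones is $e$, and $e_k$, $e_{kj}$ are unit vectors. For functions $f,g$ we write $f\otimes g$ for $(\omega,\omega')\mapsto f(\omega)g(\omega')$. A rational $\gamma\in(0,1/5]$ is fixed throughout.

## 2. The linear programming problem.

A pair $(x,s)$ is interior if $x,s>0$, $Ax=b$ and $c-s\in\mathcal R(A^T)$. Let $\mu$ be the mean of the products $x_is_i$, and let $w=xs/\mu$. For $\epsilon\in(0,1)$, the wide neighborhood $F_\epsilon$ is the set of interior pairs with $w\ge\epsilon e$.

**The Newton step.** The Newton direction is the unique solution of

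$$su+xv=\gamma\mu e-xs,\qquad u\in\mathcal N(A),\quad v\in\mathcal R(A^T). \tag{1}$$

A step of length $\theta\in[0,1]$ multiplies $\mu$ by $1-\theta+\theta\gamma$, and

$$(x+\theta u)(s+\theta v)=(1-\theta)xs+\theta(1-\theta)\gamma\mu e+\theta^2(x+u)(s+v). \tag{2}$$

So along the step, $w$ is a convex combination of $e$ and of its values at $\theta=0$ and $\theta=1$.

Put $z=s/\mu$. In a full step, each component of $(x,z)$ moves according to the *scalar Newton relation*

$$(x,z)\to(x',z')\quad\Longleftrightarrow\quad zx'+\gamma xz'=xz+\gamma. \tag{3}$$

**The model problem.** All our examples have the form

$$\text{minimize } x_{n+1}\quad\text{subject to } Ax=ne,\quad x\in\mathbb R^n_+,\quad x_{n+1}\ge0. \tag{M}$$

Here $s_{n+1}=1$ and $s\in\mathcal R(A^T)$. We start with $x_{n+1}=x^Ts/n=\mu$, and every Newton step preserves this equality. The last component can therefore be omitted from the notation.

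**LEMMA 2.1.** *Let $S$ map a set $\Omega$ into itself, and let $*$ be an additional point. Let $x:\Omega\cup\{*\}\to\mathbb R^n$ and $z:\Omega\to\mathbb R^n$ satisfy $(x(\omega),z(\omega))\to(x(S\omega),z(S\omega))$ in each component, and*

$$x(\omega)^Tz(\omega')=n\qquad\text{for all }\omega\in\Omega\cup\{*\},\ \omega'\in\Omega. \tag{4}$$

*Take as rows of $A$ a maximal independent set of vectors $z(\omega')$. Then $Ax(\omega)=ne$ for all $\omega$. If $x(\omega),z(\omega),\mu>0$, the full Newton step for (M) from $(x(\omega),\mu z(\omega))$ ends at $(x(S\omega),\gamma\mu z(S\omega))$.*

PROOF. By (4), $Ax(\omega)=ne$ and the first pair has mean product $\mu$. The difference of the two pairs lies in $\mathcal N(A)\times\mathcal R(A^T)$, and it satisfies (1) by (3). ∎

**Capture by the analytic center.** Suppose that $x^*>0$, $Ax^*=ne$ and $1/x^*\in\mathcal R(A^T)$. Then $x^*$ is the analytic center of the optimal face of (M).

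**LEMMA 2.2.** *For each $R\ge1$ there is $\delta>0$, depending only on $R$ and $\gamma$, with the following property. Suppose an iterate satisfies $e/R\le x/x^*\le Re$ and $\|zx^*-e\|\le\delta$. If the later steplengths satisfy $\theta_k\in(0,1]$ and $\sum\theta_k=\infty$, then $(x^k,s^k)\to(x^*,0)$.*

PROOF. Scale so that $x^*=e$. Write, with notation local to this proof,

$$x=e+a,\quad z=e+b,\quad u=\gamma(a'-a),\quad v/\mu=\gamma(e+b')-z.$$

Then $a'\in\mathcal N(A)$, $b'\in\mathcal R(A^T)$, and (1) becomes $za'+xb'=ab$. The next iterate has

$$a^+=(1-\alpha)a+\alpha a',\qquad b^+=(1-\beta)b+\beta b',$$

where $\alpha=\theta\gamma$ and $\beta=\alpha/(1-\theta+\theta\gamma)\le\min\{1,\alpha/\gamma\}$.

Put $C=4R^2$. Assume that $\|b\|\le1/(2CR)$ and that all $x_i$ lie in $[1/(2R),2R]$. Dividing $za'+xb'=ab$ by $\sqrt{xz}$ and using $a'\perp b'$, we get

$$\|a'\|,\ \|b'\|\le C\|a\|_\infty\|b\|.$$

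Hence

$$\|a^+\|_\infty\le(1-\alpha/2)\|a\|_\infty,\qquad \|b^+\|\le(1+C\alpha\|a\|_\infty/\gamma)\|b\|.$$

As long as the assumption holds, $\|a\|_\infty\le R$ and $\|a'\|_\infty\le1/2$, so the bounds on $x$ persist. Also $\sum\alpha_k\|a^k\|_\infty\le2R$, so $\|b^k\|\le\delta\exp(2CR/\gamma)$. With $\delta=\exp(-2CR/\gamma)/(2CR)$ the assumption holds forever. Thus $a^k\to0$, while $z^k$ is bounded and $\mu_k\to0$. ∎

## 3. Main results.

**ALGORITHM 3.1.** *Long step algorithm.* Data: $\gamma$, $\epsilon$, $(x^0,s^0)\in F_\epsilon$.

> $k:=0$
> REPEAT
> &emsp;Solve (1) at $(x^k,s^k)$.
> &emsp;Let $\theta_k$ be the largest $\theta\in(0,1]$ with $(x^k+\theta u,s^k+\theta v)\in F_\epsilon$.
> &emsp;$(x^{k+1},s^{k+1}):=(x^k+\theta_ku,\ s^k+\theta_kv)$; $k:=k+1$.

The steplengths are bounded away from zero, so $\mu_k\to0$ Q-linearly (Wright 1997, Theorem 5.11).

**THEOREM 3.2.** *For each rational $\gamma\in(0,1/5]$ there is $\epsilon_0>0$ with the following property. Let $T:\mathbb R^d\to\mathbb R^d$ be a polynomial map with rational coefficients, and let $K$ be compact with $T(K)\subset K$. Then there exist a linear program with rational data, an integer $N\ge1$, an affine map $\pi$, and starting points $(x^0,s^0)$ depending polynomially on $\xi\in K$, such that for every $\epsilon\in(0,\epsilon_0]$ Algorithm 3.1 gives*

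$$\theta_k=1,\qquad \mu_k=\gamma^k,\qquad \pi(x^{kN})=T^k(\xi),\qquad k=0,1,\dots$$

**THEOREM 3.3.** *Let $\gamma\in(0,1/5]$ and $\epsilon\in(0,\epsilon_0)$ be rational. There is a linear program with rational data for which no algorithm can decide, given a rational point of $F_\epsilon$, whether the iterates of Algorithm 3.1 started there converge.*

We add three comments.

(i) The number $\epsilon_0$ does not depend on $T$ or on any dimension. One neighborhood therefore accommodates all these dynamical systems.

(ii) Take $T_i(\xi)=2\xi_i^2-1$ on $K=[-1,1]^d$. Almost every orbit is dense, and for such an orbit $\pi$ maps the accumulation points of $(x^{kN})$ onto the cube. So the limit set of a single run can have arbitrarily large dimension.

(iii) For a fixed problem and neighborhood, the iterates converge if $\gamma$ is small enough (Bonnans and Gonzaga 1996, Theorem 3.2). There is no conflict, since here $\gamma$ is fixed first.

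## 4. Polynomial maps that simulate a machine.

The notation in this section is local. Consider machines with two counters $c_1,c_2\in\mathbb N$ and a finite set $I$ of labels. Each label $i$ designates one counter as its *source*, and a step at $i$ is as follows.

• If the source is positive, subtract 1 from it, add $d(i)\in\mathbb N$ to the other counter, and go to a label $\sigma(i)$ with the same source.

• If the source is zero, then, depending on $i$, either halt or go to a label $\sigma'(i)$ with the other source. This ends a *sweep*.

A sweep empties one counter into the other. On the way it can multiply the content by a constant, divide it by a constant, or find its residue modulo a constant. These operations on one integer simulate every Turing machine (Minsky 1967, §§14.1–14.2). We may thus fix a machine for which it is undecidable, given $m$, whether it halts from $(i_0,m,0)$.

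**LEMMA 4.1.** *There are polynomial maps $T_0,T_1$ of $\xi=(g,\xi')\in\mathbb R\times\mathbb R^{d-1}$, with rational coefficients and vanishing at $0$, such that $T_0$ does not depend on $g$ and the following holds.*

*From $m$ one can compute a rational point $\xi^0$. For $J\ge1$, put $\tau=(7/8)^J$ and $\xi^{k+1}=T_1^JT_0(\xi^k)$. Then $|g^k|\le\tau$ as long as the machine has not halted. If it halts at the $k$th step, then $|g^k-1|\le\tau$ and $\|\xi'^k\|_\infty\le\tau$. Up to that step, the orbit and all its intermediate points lie in $[-2,2]^d$.*

PROOF. Let $\psi(t)=3t^2-2t^3$. For $j\in\{0,1\}$ and $|t-j|\le1/4$ we have $|\psi(t)-j|\le\frac78|t-j|$. Let $\phi$ be an iterate of $\psi$ for which the same holds with a small factor $\eta$, fixed below.

Take $\xi=(g,y,\zeta_1,\zeta_2)$ with $y\in\mathbb R^I$. We say that $\xi$ *codes* $(i,c_1,c_2)$ if

$$\delta:=\|y-e_i\|_\infty\le\tfrac14,\qquad \zeta_j=8^{-c_j}\exp(r_j),\quad |r_j|\le\tfrac1{10}.$$

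Let $\xi^0$ code $(i_0,m,0)$ exactly, with $g^0=0$.

Write $\zeta_{(i)}$ for the coordinate of the source of $i$. Define two vectors of the form (flag, label, two multipliers):

• $F_i^+$ has flag $0$, label $e_{\sigma(i)}$, multiplier $8$ for the source and $8^{-d(i)}$ for the other counter.

• $F_i^0$ has flag $0$, label $e_{\sigma'(i)}$, multiplier $2-\zeta_{(i)}$ for the source and $1$ for the other counter. If $i$ halts at zero, we take instead $F_i^0=(1,0,0,0)$.

Now put

$$(G,Y,M_1,M_2)=\sum_{i\in I}\phi(y_i)\big[(1-\phi(\zeta_{(i)}))F_i^++\phi(\zeta_{(i)})F_i^0\big],$$

$$T_0(\xi)=(G,Y,M_1\zeta_1,M_2\zeta_2),\qquad T_1(g,\xi')=\big(\psi(g),\,(1-\psi(g))\xi'\big).$$

Suppose that $\xi$ codes a configuration with label $i$. Let $t\le1/4$ be the distance from $\zeta_{(i)}$ to $\{0,1\}$. The sum above differs from the appropriate vector $F_i^+$ or $F_i^0$ by $O(\eta(\delta+t))$. In a step that does not halt, $T_1^J$ multiplies $\xi'$ by $1+O(|G|)$, uniformly in $J$. So there is a constant $C$, depending only on the machine, such that with $D=C\eta(\delta+t)$,

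$$|G|\le D,\qquad \delta^+\le D,\qquad |r_j^+|\le|r_j|+D.$$

At the end of a sweep the source satisfies the further bound $|r_j^+|\le1/50+D$, because $\zeta(2-\zeta)=1-(1-\zeta)^2$.

Choose $\eta\le1/(100C)$. Within one sweep the numbers $t$ are dominated by a geometric series, and $\sum t\le1/2$. Hence $\sum D\le C\eta(1/4+\sum D+1/2)$, which gives $\sum D\le1/100$. Each counter is the source in every second sweep, so $|r_j|\le1/50+3/100$ at all times. By induction the orbit codes the run, and $|g^k|\le\tau$.

At a halting step, $T_0(\xi)$ is within $1/4$ of $(1,0)$ in each coordinate. Each application of $T_1$ multiplies this distance by at most $7/8$. The bound $[-2,2]^d$ follows from the same estimates. ∎

## 5. Study of the scalar Newton relation.

In this section $x$ and $z$ are real numbers, and a pair $(x,z)$ is a *state*. Given a positive state, we can prescribe either coordinate of its successor and compute the other:

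$$z'=\frac1x+\frac z\gamma\Big(1-\frac{x'}x\Big),\qquad x'=x+\frac{\gamma(1-xz')}{z}. \tag{5}$$

The positive successors form the open segment between $(x+\gamma/z,0)$ and $(0,1/x+z/\gamma)$. The choice $x'=x$ is called a *repetition*. It gives $z'=1/x$ whatever $z$ is.

**LEMMA 5.1.** *Among positive states:*

*(i) For any $y>0$, every state leads to $(y,1/y)$ in three steps, the last of which is a repetition. The path can be taken rational if the data are rational.*

*(ii) Every state leads to every state in four steps.*

*(iii) The predecessors of a state do not lie on a line.*

PROOF. (i) Choose $z'$ so small that $\gamma/z'>y$. Then take $x''=y$ and repeat.

(ii) Choose $z'$ small, and then $z''$ small. The successors of $(x'',z'')$ form a segment from $(X,0)$ to $(0,Z)$, with $X$ as large and $Z$ as small as we wish. For a target $(\bar x,\bar z)$, the function $z\bar x+\gamma x\bar z-xz-\gamma$ has opposite signs at the two ends, so it vanishes in between.

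(iii) The predecessors of $(\bar x,\bar z)$ are the positive points of $(x-\bar x)(z-\gamma\bar z)=\gamma(\bar x\bar z-1)$. They include an arc of a hyperbola, or pieces of two crossing lines. ∎

**Cycles.** A *cycle* is a positive solution $(x_k,z_k)$ of (3) indexed by $\mathbb Z_{20}$. If it contains a repetition, the $z_k$ are rational functions of the $x_k$, so it is a limit of rational cycles. For a cycle define

$$x_*=\frac{2}{z_0+z_1},\qquad \Phi_{kj}=x_kz_j-1,\quad k\in\mathbb Z_{20}\cup\{*\},\ j\in\mathbb Z_{20}.$$

The row $*$ will serve to locate the analytic center.

**LEMMA 5.2.** *For any rational cycle, $-\Phi$ is a combination, with positive rational weights, of the matrices $\Phi$ of finitely many rational cycles.*

PROOF. All cycles satisfy $\Phi_{kk}=\Phi_{k+1,k}+\gamma\Phi_{k,k+1}$ and $\Phi_{*1}=-\Phi_{*0}$. We therefore delete the coordinates $(k,k)$ and $(*,1)$. Let $\mathcal C$ be the closed convex cone generated by the cycles that contain a repetition.

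It suffices to show that $\mathcal C$ is the whole space. The convex cone generated by rational cycles is then dense, hence is the whole space, and a rational vector in it has rational weights.

(a) *Cycles with peaks.* Let $M\to\infty$, and let $\circ$ denote any quantity with a finite positive limit. Each string below can follow any state $(\circ,\circ)$. The underlined coordinates are prescribed. The others are computed from (5), and only their leading terms are shown.

$$\begin{aligned}
&\text{(X)}&&(\circ,\underline{\gamma/(2M)})\to(\underline M,\circ)\to(\underline1,\circ),\\
&\text{(Z)}&&(\underline{1/(2M)},\circ)\to(\circ,\underline M)\to(\circ,\underline1),\\
&\text{(Y)}&&(\circ,\underline{\gamma/M})\to(M,\underline{M^{-2}})\to(\underline1,1/M)\to(\underline1,\circ),\\
&\text{(Y}'\text{)}&&(\circ,\underline{\gamma/M})\to(M,\underline{M^{-2}})\to(\underline{1/M},1/M)\to(\underline1,M)\to(\circ,\underline1),\\
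&\text{(B)}&&(\underline{1/(\gamma M)},\circ)\to(\underline{M^{-2}},\gamma M)\to(1/M,\underline{M^{-2}})\to(\underline M,M).
\end{aligned}$$

String (B) is continued either by $(\underline1,M/\gamma)\to(\circ,\underline1)$ or by $(M,\underline1)\to(\underline1,\circ)$.

The last prescribed value in (X), (Y) and (Z) may be replaced by one that tends to zero. So the last state of (X) or (Y) can be the first state of (Z), and the last state of (Z) can be the first state of (X) or (Y). Strings can also be separated by repetitions.

Start at $(1,1)$, run one string or two strings whose peaks are at most 10 steps apart, and return by Lemma 5.1(i) through bounded states. After adding repetitions we have a cycle. If neither (Y) nor (Y′) is used, no two consecutive $z_k$ tend to zero, so $x_*$ is bounded. Taking limits of $\Phi/M^2$, we find that $\mathcal C$ contains

$$\begin{aligned}
&e_{kj},\quad k,j\in\mathbb Z_{20},\ k-j\ne0,\pm1 &&\text{from (X) and (Z)},\\
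&e_{k,k+1}+\gamma^2e_{k,k-2},\qquad e_{k+1,k}+\gamma e_{k,k-2}+\gamma e_{k+1,k-2} &&\text{from (B)},\\
&e_{*j}+\tfrac12e_{0j},\quad 2\le j\le18 &&\text{from (Y}'\text{), or (Y) and (Z)},\\
&e_{*,19}+\tfrac\gamma2e_{1,19} &&\text{from (Z) and (Y)}.
\end{aligned} \tag{6}$$

In the third line the peak of $x$ is at time 0, so $x_*\sim2M$. In the fourth it is at time 1, so $x_*\sim2M/\gamma$. The vectors (6) form a triangular basis of the hyperplane $H=\{\Phi_{*0}=0\}$.

(b) *A negative vector.* Let $\Phi^i$ come from the cycle that equals $(1+\gamma-\gamma^2,\gamma)$ at time $i$ and $(1,1)$ at all other times. Put $m_0=m_1=1/2$, $m_i=1$ otherwise, and

$$\Psi=-\frac1{1-\gamma}\sum_i m_i\Phi^i.$$

Direct computation gives

$$\Psi_{kj}=m_j-\gamma m_k\in[\tfrac3{10},1],\qquad \Psi_{*0}=0,\qquad \Psi_{*j}=\frac\gamma{1+\gamma}\le\frac16\quad(j\ne0,1).$$

Expand $\Psi$ in the basis (6). The coefficients of the vectors in the last three lines are entries of $\Psi$, so they are positive. The coefficient of $e_{kj}$ is $\Psi_{kj}$ minus the contributions of those lines. The second line contributes at most $\gamma+\gamma^2\le6/25$. The last two contribute at most $1/12$, and only where $\Psi_{kj}=1-\gamma/2$. So all coefficients are positive.

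Since $-\Psi\in\mathcal C$, it follows that $H\subset\mathcal C$. Finally, $\Phi^0$ and $\Phi^1$ lie on opposite sides of $H$. ∎

**Pulses.** Consider a state $(X,Z)=(x+pt,z+qt)$ that depends on a parameter $t$, with *slopes* $p,q$. Put $\Delta=qx-pz=qX-pZ$ and assume $\Delta\ne0$. For any $\lambda$, a successor is given by

$$L_\lambda:\qquad X'=\lambda X-\frac{\gamma p}\Delta,\qquad Z'=\frac{1-\lambda}\gamma Z+\frac q\Delta.$$

For constant $\lambda$ the new slopes are $\lambda p$ and $(1-\lambda)q/\gamma$. If $pq<0$, then $L_0$ and $L_1$ take positive states to positive states.

The choice $\lambda=q(x-pt)/\Delta$ gives a successor that is affine in $t^2$:

$$Q:\qquad X'=\frac{q(x^2-p^2t^2)-\gamma p}{\Delta},\qquad Z'=\frac{\gamma q-p(z^2-q^2t^2)}{\gamma\Delta}.$$

Its slopes $p',q'$ with respect to $t^2$ satisfy

$$p'q'=-\frac{(pq)^3}{\gamma\Delta^2},\qquad p'z+\gamma q'x=pq. \tag{7}$$

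After $Q$, the operation $L_0$ is applied with $t^2$ as the parameter.

Now take a rational $y>0$, and put $r=(1+\gamma)y/(1+\gamma^2y^2)$ and $\ell=r+1/r$. Then $\ell\ge2$, and $\ell$ can be made arbitrarily large. For any positive rationals $x,z$ with $x+z=\ell$,

$$(y,1/y)\to(r,\gamma r)\to(x+t,z-t).$$

From the last state, called time 0, apply from left to right one of the words in the table below. One coordinate of the resulting state is independent of $t$. The next state can therefore be made independent of $t$, by $(X,Z)\to(X,1/X)$ or $(X,Z)\to(\gamma/Z,Z/\gamma)$.

If the states so far are positive at $t=0$, Lemma 5.1(i) closes them into a rational cycle, called the *base*. Continuing along the base in both directions gives a *pulse*. This is a solution of (3), polynomial in $t$, that differs from its base only in one short *window*.

The table lists the coefficients of $t$ in $X$ and $Z$, as sequences indexed by time.

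| word | coefficients in $X$ | coefficients in $Z$ |
|---|---|---|
| $L_0$ | $e_0$ | $-e_0-e_1/\gamma$ |
| $L_1$ | $e_0+e_1$ | $-e_0$ |
| $L_\sigma L_1$, $\ \sigma=\pm\nu$ | $e_0+\sigma(e_1+e_2)$ | $-e_0-(1-\sigma)e_1/\gamma$ |
| $L_{1+\sigma}L_0$, $\ \sigma\in\{\nu,-\Lambda\}$ | $e_0+(1+\sigma)e_1$ | $-e_0+\sigma(e_1+e_2/\gamma)/\gamma$ |
| $L_1L_\sigma$, $\ \sigma=\pm1/2$ | $e_0+e_1+\sigma e_2$ | $-e_0$ |
| $QL_0$ | $e_0$ | $-e_0$ |
| $L_{-\nu}QL_0$ | $e_0-\nu e_1$ | $-e_0-(1+\nu)e_1/\gamma$ |

**LEMMA 5.3.** *For small rational $\nu>0$ and any rational $\Lambda>1$, each word has a choice of $\ell,x,z$ for which all operations are defined and the base is positive. For the words containing $\nu$, the choice does not depend on $\nu$.*

PROOF. The words $L_0$ and $L_1$ start with $pq<0$, so any choice works. After a first operation $L_\lambda$, the state at $t=0$ and its value of $\Delta$ are

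$$\Big(\lambda x+\frac\gamma\ell,\ \frac{(1-\lambda)z}\gamma+\frac1\ell\Big),\qquad \Delta'=-\frac{\lambda(1-\lambda)\ell}\gamma-\frac1\ell.$$

Hence $L_0L_1$ ends at $(\gamma/\ell,\ell/\gamma)$ and $L_1L_0$ ends at $(\gamma\ell,1/(\gamma\ell))$. Continuity settles $L_{\pm\nu}L_1$ and $L_{1+\nu}L_0$.

For $\lambda=1-\Lambda<0$, take $\ell$ large and then $x$ small. The state $(x',z')$ displayed above is positive, and $z'$ and $\Delta'$ are positive and of order $\ell$. Then $L_0$ gives $(\gamma|\lambda|/\Delta',\ (z'-\Lambda/\Delta')/\gamma)$, which is positive.

For $L_1L_\sigma$ take $x=\gamma\ell$. The states at times 1 and 2 are

$$(X_1,Z_1)=\Big(\gamma\ell+\frac\gamma\ell+t,\ \frac1\ell\Big),\qquad (X_2,Z_2)=\Big(\gamma\ell+\sigma X_1,\ \frac{1-\sigma}{\gamma\ell}\Big). \tag{8}$$

Both are positive at $t=0$.

For $QL_0$ the two states at $t=0$ are

$$\Big(\frac{x^2+\gamma}\ell,\ \frac{z^2+\gamma}{\gamma\ell}\Big),\qquad\Big(\frac{\gamma^2}{z-x},\ \frac{z^2+\gamma}{\gamma^2\ell}-\frac1{z-x}\Big).$$

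They are positive for small $x$.

In the last word with $\nu=0$, the operation $Q$ is a repetition. It therefore gives a positive state for small $\nu$. For $\nu>0$ it is applied with $pq=\nu(1+\nu)/\gamma>0$. By (7), $p'q'<0$, so $L_0$ preserves positivity. ∎

**Absorbers.** The terms in $t^2$ will leave a residue that has to be cancelled. Consider a cycle together with nonzero numbers $p,q$ such that

$$x_1=x_2=-\gamma p/(qx_0-pz_0).$$

This says that $L_0$ with slopes $p,q$ is applied at time 0 and followed by a repetition. Let $V$ be the vector with coordinates $qx_k$ for $k\in\mathbb Z_{20}\cup\{*\}$, and $pz_k$ for $k\in\mathbb Z_{20}$. It satisfies

$$qx_2=qx_1,\qquad \gamma pz_2=pz_0-qx_0,\qquad \gamma pz_1=pz_0-qx_1. \tag{9}$$

We speak of an *absorber* if, in addition,

$$pz_{-1}+\gamma qx_{-1}=0. \tag{10}$$

In that case $(x_0+pt,z_0+qt)$ succeeds $(x_{-1},z_{-1})$ for all $t$. So an absorber defines a pulse with coefficients $pe_0$ and $q(e_0+e_1/\gamma)$. Let $W$ be the subspace defined by (9) and (10), read as linear equations in $V$.

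**LEMMA 5.4.** *The vectors $V$ of rational absorbers span $W$.*

PROOF. Call the times $3,\dots,18$ free. An absorber with a repetition between two free times is a limit of rational absorbers. To see this, go around the cycle from the repetition, replacing each $x_k$ by a nearby rational. The exceptions are $x_1$ and $x_2$, which are computed from their formula with $q/p$ given by (10).

It is therefore enough to show that a linear functional on $W$ vanishing on all such real absorbers is zero. By (9) and (10), we may assume that it does not involve $qx_2$, $pz_2$, $pz_1$ or $pz_{-1}$.

Take $(p,q)=(1,-1)$. The states at times $-1,\dots,2$ are determined by $x_{-1}=r>0$ and $z_0\in(0,\ell)$, where $\ell=r+1/r$. The free states form any positive path joining them. We route all these paths through a repetition at $(1,1)$.

Fix $r$ and $z_0$. For $4\le k\le11$, use (X) or (Z) with its peak at time $k$, and close the cycle by Lemma 5.1(i) and (ii). Exactly one coordinate is unbounded, so the coefficients at time $k$ vanish.

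Next take $k=12,\dots,18$ in turn. Keep the state at time 3 and the states after time $k$ fixed. By Lemma 5.1(ii), state $k$ can be any predecessor of state $k+1$. By Lemma 5.1(iii), its coefficients vanish.

State 3 can now move on a segment of slope $-z_2/(\gamma x_2)=-\ell^2/\gamma^3$. This slope varies with $r$, so the coefficients at time 3 vanish too.

The remaining coordinates are, up to sign,

$$r,\qquad \ell-z_0,\qquad z_0,\qquad \gamma/\ell,\qquad 2/(z_0+z_0/\gamma+1/\ell).$$

These are linearly independent functions of $(r,z_0)$. ∎

## 6. Construction of the optimal face.

Let $T$ be a polynomial map with rational coefficients and $T(0)=0$. Let $K$ be compact, and let $N$ be a large multiple of 20. Put

$$\Omega=\{0,\dots,N-1\}\times\mathbb R^d,$$

with $S(k,\xi)=(k+1,\xi)$ for $k<N-1$ and $S(N-1,\xi)=(0,T(\xi))$. We call $k$ the *phase*.

A *signal* is a polynomial $f(\xi)$ with rational coefficients and $f(0)=0$. Let $f[k]$ be the function on $\Omega\cup\{*\}$ that equals $f(\xi)$ at $(k,\xi)$ and vanishes elsewhere. Define

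$$E_k(f)=f[k]\otimes\big(f[k]+f[k+1]/\gamma\big),\qquad E'_k(f)=\big(f[k]+f[k+1]\big)\otimes f[k].$$

**Elements.** An *element* is a pair of scalar functions $(x,z)$ on $\Omega$ of one of two kinds:

• a rational cycle, read at the phase modulo 20;

• a pulse, translated so that its window starts at some phase, with $t$ replaced by a signal $f$.

A window may run past phase $N-1$ when $f$ is a multiple of the $i$th component of $T$. It then continues at phases $0,1,\dots$ with the same multiple of $\xi_i$, and $f[N],f[N+1]$ are read accordingly. Every element satisfies (3) along $S$.

Let $x(*)$ be the number $x_*$ of the cycle, or of the translated base. The *form* of an element is $x\otimes z-1$. Condition (4) says that the forms of the $n$ components add up to zero.

Each base contributes its matrix $\Phi$ to the form. We always cancel this contribution by adding the cycles given by Lemma 5.2, and do not mention it again.

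Only finitely many pulses and cycles will be used, and they depend only on $\gamma$. Fix $\rho\in(0,1)$ such that all their coordinates lie in $[\rho,1/\rho]$ for $|t|\le\rho$.

One more requirement on $\rho$ concerns the pulse $L_1L_{-1/2}$. In (8), $\gamma X_1+X_2$ vanishes at some $t_0>0$, where $X_1=\gamma\ell/(1/2-\gamma)\le2\ell/3$. So its states at times 0 and 1 are positive for $t\in[0,t_0]$. We require their coordinates to lie in $[\rho,1/\rho]$ for $-\rho\le t\le t_0+\rho$.

Put $\epsilon_0=\rho^2$. An element is *safe* if its values lie in $[\rho,1/\rho]$ whenever $\xi\in K$. Let $\mathcal G$ be the set of combinations of forms of safe elements, with nonnegative rational weights.

**LEMMA 6.1.** *For a signal $f$ and a phase $k$, the set $\mathcal G$ contains the following forms, whenever they are defined:*

*(i) $-E_k(f)$;*

*(ii) $-E_k(f)+(\nu^2/\gamma)E'_{k+1}(f)$;*

*(iii) $-E_k(f)+2E_{k+2}(f)$;*

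*(iv) $-E_k(f)+\kappa E_{k+2}(f^2)$ for some rational $\kappa>0$, if $20$ divides $k+2$.*

PROOF. To *use* a pulse with weight $m$ means to take it with the two signals $\pm f/j$, each with weight $mj^2/2$. The integer $j$ is chosen large enough for safety. The terms odd in $f$ cancel. For a word without $Q$, started at phase $k$ and having coefficients $(p_i),(q_i)$, what remains is

$$m\Big(\sum_ip_if[k+i]\Big)\otimes\Big(\sum_iq_if[k+i]\Big).$$

(i) Use $L_0$ with weight 1.

(ii) Use $L_\nu L_1$ and $L_{-\nu}L_1$, each with weight $1/2$.

(iii) At phase $k+1$, use $L_{1+\sigma}L_0$ for $\sigma=\nu$ and $\sigma=-\Lambda$, with weights $\Lambda/(\Lambda+\nu)$ and $\nu/(\Lambda+\nu)$. Then $\sigma$ has mean zero and second moment $\nu\Lambda$. We obtain

$$-E'_{k+1}(f)+(\nu\Lambda/\gamma)E_{k+2}(f).$$

Take $\Lambda=2\gamma^2/\nu^3$, and add $\nu^2/\gamma$ times this form to (ii).

(iv) Put $m=\nu(1+\nu)/\gamma$. With a common $j$, use

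• $L_{-\nu}QL_0$ at phase $k$, with weight 1;

• $L_1$ at phase $k$, with weight $\nu$;

• $QL_0$ at phase $k+1$, with weight $m$.

Let $h=(f/j)^2$. Three kinds of terms remain.

The terms in $f\otimes f$ have the coefficients

$$-(e_0-\nu e_1)\otimes\Big(e_0+\frac{1+\nu}\gamma e_1\Big)-\nu(e_0+e_1)\otimes e_0-m\,e_1\otimes e_1=-(1+\nu)\,e_0\otimes\Big(e_0+\frac{e_1}\gamma\Big).$$

They add up to $-(1+\nu)E_k(f)$.

The terms in $h\otimes h$ add up to $j^2\kappa_0E_{k+2}(h)$, where $\kappa_0$ is the weighted sum of the two products $p'q'$. By (7),

$$\kappa_0=\frac{m}{\gamma\ell^2}-O(\nu^3),$$

with $\ell$ taken from the pulse $QL_0$. We fix $\nu$, once and for all, so small that $\kappa_0>0$, $\Lambda>1$ and Lemma 5.3 applies.

The last terms are products of $h$ with a base. For one element they are

$$q'\bar x\otimes\big(h[k+2]+h[k+3]/\gamma\big)+h[k+2]\otimes p'\bar z,$$

where $(\bar x,\bar z)$ is the base. This depends linearly on the vector $V$ formed from the base and the slopes $p',q'$.

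Each of the two vectors $V$ satisfies (9). By (7), the left side of (10) equals the product $pq$ before the squaring. This product is $m$ for the pulse of weight 1, and $-1$ for the pulse of weight $m$. So the weighted sum of the vectors lies in $W$.

By Lemma 5.4, the negative of this sum is $\sum c_iV_i$, for rational absorbers $V_i$ and nonzero rational $c_i$. Add absorber $i$ at phase $k+2$, with signal $\eta\,\mathrm{sign}(c_i)h$ and weight $|c_i|/\eta$. This cancels the products of $h$ with the bases, and adds $O(\eta)E_{k+2}(h)$. For small rational $\eta>0$ the new elements are safe and the coefficient of $E_{k+2}(h)$ stays positive. Dividing by $1+\nu$ gives (iv). ∎

**LEMMA 6.2.** *Let $f_1,\dots,f_r$ be signals that depend only on the variables $\xi_i$, $i\in I$, and let $B>0$ be rational. For all sufficiently large even $k$ for which the form is defined,*

$$-\sum_{i\in I}E_0(\xi_i)+B\sum_{j=1}^rE_k(f_j)\in\mathcal G.$$

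*The threshold for $k$ does not depend on $N$, and only signals in these variables are used.*

PROOF. Let $D=\sum_{i\in I}E_0(\xi_i)$. Say that $f$ is *available* at an even phase $k$ if $-D+\kappa E_k(f)\in\mathcal G$ for some rational $\kappa>0$. By Lemma 6.1(i), any surplus can be discarded. In particular, each $\xi_i$ with $i\in I$ is available at phase 0.

We have $E_k(cf)=c^2E_k(f)$ and

$$2E_k(f)+2E_k(h)=E_k(f+h)+E_k(f-h).$$

By averaging and discarding, the signals available at $k$ form a rational vector space. By (iii) they remain available later, and by (iv) their squares become available. Since $4fh=(f+h)^2-(f-h)^2$, every signal in these variables is eventually available.

Averaging once more gives $-D+\kappa\sum_jE_k(f_j)\in\mathcal G$ for some $k$ and $\kappa>0$. Each further use of (iii) doubles $\kappa$. When $\kappa\ge B$, discard the surplus. ∎

**Proof of Theorem 3.2.** We may assume $T(0)=0$. Otherwise add a variable $\xi_0$ that the map leaves fixed, multiply the constant terms by it, and replace $K$ by $\{1\}\times K$.

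Apply Lemma 6.2 to the components of $T$, with $B=2$ and $k=N$. By our convention on phase $N$, the resulting form is $\sum_iE_0(\xi_i)$. Cancel it by Lemma 6.1(i).

We now have finitely many safe elements, with positive rational weights, whose forms add up to zero. Clear the denominators, and list each element as many times as its weight. This gives vectors $x(\omega),z(\omega)\in\mathbb R^n$ that satisfy the hypotheses of Lemma 2.1. They are polynomial in $\xi$ with rational coefficients, so the rows of $A$ can be chosen rational.

Start at $(x(0,\xi),z(0,\xi))$ with $\xi\in K$. Along the orbit of $S$ all components are positive and $w\ge\epsilon_0e$. By Lemma 2.1 every full step is accepted, and $x^{kN}=x(0,T^k(\xi))$. Among the elements added by Lemma 6.1(i) there is, for each $i$, one with $x(0,\xi)=\text{constant}+\xi_i/j$. These components define $\pi$. ∎

**Proof of Theorem 3.3.** We run the machine of §4 in the same way. We arrange that halting shortens one step, and that the shortened step ends where Lemma 2.2 applies.

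(a) *The steplength.* Let $\theta_*=1/(1+\gamma)$. If a full step would take a component from $(x,z)$ to $(x',z')$, the step $\theta_*$ takes it to

$$\Big(\frac{\gamma x+x'}{1+\gamma},\ \frac{z+z'}2\Big). \tag{11}$$

Apply this to the two states (8), with $\sigma=-1/2$. The product of the coordinates in (11) is an affine function of $t$ with rational coefficients. By (2) it is at least $\epsilon_0$ at $t=0$, and it vanishes at $t_0$. So it equals $\epsilon$ at a rational $t_\epsilon\in(0,t_0)$.

(b) *The linear program.* Take $T_0,T_1$ from Lemma 4.1, $K=[-2,2]^d$, and a large $J$. Let $\Omega$ now consist of $J+1$ consecutive stages of $N$ phases each. The map $S$ applies $T_0$ at the end of the first stage and $T_1$ at the end of each other stage. The last stage leads back to the first. The definitions of this section carry over, with windows passing from one stage to the next.

In every stage but the last, apply Lemma 6.2 to the components of the stage's map, with $B=1$ and $k=N$. In the first stage the variable $g$ is not used.

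In the last stage, apply Lemma 6.2 with $B=1$ and $k=N-2$. Pass the outputs $\xi'$ on to the first stage by Lemma 6.1(iii), discarding the surplus. To the output $g$ apply Lemma 6.1(ii). The sum of all forms so far is $(\nu^2/\gamma)E'_{N-1}(g)$, where $g$ denotes that output.

To cancel it, start the following pulses at phase $N-1$ of the last stage:

• $L_1L_{-1/2}$ with signal $t_\epsilon g$ and weight 1, called the *trigger*;

• $L_1L_{-1/2}$ with signal $-t_\epsilon g/j$ and weight $j$;

• $L_1L_{1/2}$ with signals $\pm t_\epsilon g/j$, each with weight $(j^2+j)/2$.

The terms linear in $g$ cancel. By the table, the rest is $-2(1+1/j)t_\epsilon^2E'_{N-1}(g)$. After multiplying these weights by a rational constant, the total form is zero. For large $j$, all elements except the trigger are safe.

Clear denominators and apply Lemma 2.1. All intermediate stages use the same elements and weights, and $N$ does not depend on $J$. Hence $n=O(J)$. The constants below are also independent of $J$.

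All signals vanish at $\xi=0$, so

$$1/x(*)=\tfrac12\big(z(0,0)+z(1,0)\big)\in\mathcal R(A^T).$$

Thus $x^*=x(*)$ is the analytic center of the optimal face.

Given $m$, start the algorithm at phase 0 of the first stage, with the point $\xi^0$ of Lemma 4.1 and $\mu=1$. This is a rational point of $F_\epsilon$, computable from $m$. Take $J$ so large that $t_\epsilon\tau\le\rho$.

(c) *The machine does not halt.* Then $|g^k|\le\tau$ for all $k$, so the trigger too stays in $[\rho,1/\rho]$. All steps are full. In every intermediate stage the trigger runs through its base, whose first coordinate is not constant. So $(x^k)$ does not converge.

(d) *The machine halts.* Then the last stage eventually produces $\xi=(g,\xi')$ with $|g-1|\le\tau$ and $\|\xi'\|_\infty\le\tau$. By the second requirement on $\rho$, all steps are full until the iterate reaches $(0,\xi)$ in the first stage. Consider the next step.

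Every component other than a copy of the trigger is positive, with $w_i\ge\epsilon_0$, at both ends of the full step. By (2), it does not restrict $\theta$.

For the trigger, the condition $w_i\ge\epsilon$ is a quadratic inequality in $\theta$. Suppose first that $g=1$. The inequality is strict at $\theta=0$, and by (a) it is an equality at $\theta_*$. By (2), it must then fail at $\theta=1$. So $\theta_*$ is a simple root, and the only root in $[0,1]$. For the actual value of $g$ and large $J$, the algorithm therefore takes the step $\theta=\theta_*+O(\tau)$.

At phases 0 and 1 of the first stage, the vector $z$ does not depend on $g$. Indeed, the table shows that the pulses carrying $g$ into these phases affect only $x$ there. Hence $z(0,\xi)$ and $z(1,\xi)$ differ from $z(0,0)$ and $z(1,0)$ by $O(\tau)$ in each component. By (11), the new iterate satisfies

$$\|zx^*-e\|=O(\sqrt n\,\tau)=O\big(\sqrt J\,(7/8)^J\big).$$

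The $x$-component of the trigger is within $O(\tau)$ of the positive number given by (a). All other components of $x$, and all components of $x^*$, lie in $[\rho,1/\rho]$. So $e/R\le x/x^*\le Re$, with $R$ independent of $J$ and $m$.

Fix $J$ so large that Lemma 2.2 applies. The later steplengths are bounded away from zero, so the iterates converge to the analytic center.

The linear program does not depend on $m$, and the iterates converge if and only if the machine halts from $(i_0,m,0)$. ∎

## Concluding remarks.

The duality gap says very little about the iterates. It can equal $\gamma^k$ exactly while the large variables carry out an arbitrary computation on the optimal face. Even among the convergent runs in Theorem 3.3, no computable function of the starting point bounds the number of iterations before the oscillation dies out, since such a bound would decide halting.

The results have limits. The linear programs are highly degenerate, the starting points are special, and the arithmetic is exact. We have not estimated $\epsilon_0$, and we have not shown that these behaviors persist on open sets of starting points. The bound $\gamma\le1/5$ is used in Lemma 5.2 and in the choice of the trigger. We do not know whether the theorems hold for every $\gamma<1$.
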